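\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Ic}{\mathcal I}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Wopt}{\hat W^{\rm opt}}
\newcommand{\Wn}{\hat W^{\rm narrow}}
\newcommand{\Ww}{\hat W^{\rm wide}}

\begin{document}

\title{A Short and Tight Analysis of Multi-User Scheduling\\ in the LTE Uplink}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the multi-user scheduling problem that Prasad, Zhang, Zhu and Rangarajan formulated for the LTE uplink. At most $T$ users may share a chunk of resource blocks, and an allocation must obey $J$ generic knapsack constraints and a family of binary knapsack constraints of column sparsity $\Delta$, where $T,\Delta,J$ are fixed. Their main theorem states that the problem is APX-hard and that their local ratio algorithm attains a fraction $1/(1+T+\Delta+3J)$ of the optimum, improving to $1/(1+T+\Delta+2J)$ when no generic knapsack weight exceeds one half. We give a short proof of this theorem. The guarantee is obtained by summing one inequality over an optimal allocation, with no induction and no auxiliary optimization problems. The argument shows that the unchanged algorithm attains $1/(1+T+\Delta+2J)$ on every instance, and an example shows that this is its exact worst-case ratio. Hardness is proved by a direct reduction from independent set in graphs of maximum degree three.
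\end{abstract}

\begin{IEEEkeywords}
LTE uplink, multi-user scheduling, local ratio, knapsack constraints, APX-hardness.
\end{IEEEkeywords}

\section{Introduction}

An uplink (UL) scheduler in a Long Term Evolution (LTE) cell distributes a row of resource blocks (RBs) among its users. The RBs given to a user must be consecutive. Under multi-user (MU) scheduling several users may transmit on the same RB, provided that they receive exactly the same set of RBs. The capacity of the control channel and the interference tolerated by neighboring cells impose further linear packing constraints.

Prasad, Zhang, Zhu and Rangarajan \cite{PZZR} expressed these requirements as an integer program, called (P1) below. Its variables correspond to pairs made of a user set and a chunk of RBs. Their scheduler runs a local ratio test (LRT) module on the \emph{narrow} pairs, which fill at most half of each generic knapsack, runs a greedy module on the remaining \emph{wide} pairs, and keeps the better result. Their Theorem~1 asserts that (P1) is APX-hard and bounds the approximation ratio of this scheduler.

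The proof in \cite{PZZR} treats the LRT module by backward induction. It tracks two recursively defined families of weight functions, the optimal values of the corresponding auxiliary instances, and a sequence of intermediate stacks. The greedy module is compared with yet another optimum, and the two ratios are then added. Hardness is quoted from work on single-user (SU) scheduling.

Our goal is a shorter route to the whole theorem. Throughout, the metrics are non-negative, and the number $T$ of co-scheduled users, the column sparsity $\Delta$ and the number $J$ of generic knapsack constraints are fixed. Our contributions are the following.
\begin{enumerate}
\item We bound the metric of every pair, narrow or wide, by the same expression, given in \eqref{eq:key}. The guarantee follows by summing this bound over an optimal allocation.
\item The two cases of the original guarantee merge into the better one: the ratio is $1/(1+T+\Delta+2J)$ whether or not there are wide pairs. It holds even against the linear programming (LP) relaxation, and it is exact for this algorithm for all $T\ge1$ and $\Delta,J\ge0$.
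\item We prove APX-hardness directly, so that no result on scheduling is assumed. The only external fact used in the paper is the inapproximability of independent set in graphs of maximum degree three.
\end{enumerate}

\subsection{Related Work}

The model and the algorithms studied here are those of \cite{PZZR}, which is the only earlier proof of the full theorem that we know. It builds on the SU scheduler of Yang et al.\ \cite{Yang} and on the local ratio framework of Bar-Noy et al.\ \cite{BarNoy}, from which the split into narrow and wide pairs is taken. Akcoglu et al.\ \cite{AADK} studied related stack algorithms with budget constraints.

It is well known that stack algorithms can be analyzed without induction, by comparing both the output and the optimum with the sum of the gains on the stack. We take this idea from the interval selection algorithm of Berman and DasGupta \cite{BD}; see also Ye and Borodin \cite{YB}. It is an instance of the correspondence between local ratio and primal-dual methods \cite{BYR}, and Chekuri and Quanrud \cite[Appendix~A]{CQ} give an exposition for independent sets without knapsack constraints. Our Proposition~\ref{prop:stack} carries out this accounting for (P1). Its two elementary observations about a single round also underlie Lemmas~1 and~2 of \cite{PZZR}, and are proved here from scratch.

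What we add is the joint treatment of narrow and wide pairs. The analysis in \cite{PZZR} grants the full knapsack capacity to the narrow part of the optimum and then again to the wide part, which costs an extra $J$ in the denominator. We charge both parts to the same capacity at the same rate. Charging in proportion to knapsack weight, with a single item as a fallback, is itself a familiar device. For example, it appears in the analysis by Badanidiyuru and Vondr\'ak \cite{BV} of a different, threshold based algorithm.

APX-hardness of the SU problem is known from \cite{Yang,AZ} and, in the language of interval selection, from Spieksma \cite{Spieksma}. Our reduction uses a folklore gadget with one job per vertex and one per edge. A multi-machine version of it appears as an exercise in \cite{CS331}.

\section{MU Scheduling in the LTE UL}

Consider a cell with $K$ users and RBs $1,\dots,N$. The users are partitioned into \emph{groups}, and at most one user of each group may be scheduled. A \emph{chunk} is a nonempty set of consecutive RBs. A \emph{pair} $e=(\Uc,c)$ consists of a chunk $c$ and a set $\Uc$ of at most $T$ users from distinct groups. The \emph{tail} of $e$ is the largest RB in $c$, and $\Mc$ denotes the set of all pairs. An instance specifies the following data for each $e\in\Mc$:
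\begin{itemize}
\item \textbf{Metric:} a weighted sum rate $p(e)\ge0$, which is otherwise arbitrary.
\item \textbf{Generic knapsack weights:} numbers $\beta^q(e)\in[0,1]$ for $1\le q\le J$.
\item \textbf{Column-sparse knapsack weights:} numbers $\alpha^q(e)\in\{0,1\}$ for $q$ in a finite index set $\Ic$, with $\sum_{q\in\Ic}\alpha^q(e)\le\Delta$.
\end{itemize}
Every knapsack has capacity one.

Each RB, each group and each index in $\Ic$ can be used by at most one scheduled pair, so we call all of them \emph{resources}. For $e=(\Uc,c)$, let $R(e)$ consist of the RBs in $c$, the groups that meet $\Uc$, and the indices $q\in\Ic$ with $\alpha^q(e)=1$. Two pairs \emph{conflict} if they have a resource in common. In particular, every pair conflicts with itself. In this notation, the problem of \cite{PZZR} is
\begin{equation}\tag{P1}
\begin{aligned}
\max_{\Fc\subseteq\Mc}\ \sum_{e\in\Fc}p(e)\quad\text{s.t.}\quad
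&\text{the sets $R(e)$, $e\in\Fc$, are pairwise disjoint},\\
&\sum_{e\in\Fc}\beta^q(e)\le1,\qquad 1\le q\le J.
\end{aligned}
\end{equation}

Let $b(e)=\max_{1\le q\le J}\beta^q(e)$, with $b(e)=0$ if $J=0$. A pair is \emph{narrow} if $b(e)\le1/2$, and \emph{wide} otherwise. Table~\ref{tab:alg} restates the scheduler of \cite{PZZR}, with ties broken arbitrarily. Since $|\Mc|=O(K^TN^2)$, it runs in polynomial time.

\begin{table}[t]
\caption{The scheduler of \cite{PZZR}}\label{tab:alg}
\normalsize
\hrule\medskip
\textbf{Algorithm I.} Run Algorithms IIa and IIb, obtaining allocations of values $\Wn$ and $\Ww$. Return the better one, of value $\hat W=\max\{\Wn,\Ww\}$.
\medskip\hrule\medskip
\textbf{Algorithm IIa (narrow pairs only).}
\begin{enumerate}
\item Give each narrow pair $e$ the \emph{gain} $p'(e)=p(e)$, and start with an empty stack $\Sc$.
\item For $j=1,\dots,N$, perform \emph{round} $j$. If no pair with tail $j$ has positive gain, do nothing. Otherwise let $s_j$ be a pair of largest gain among those with tail $j$, set $g_j=p'(s_j)$, and push $s_j$ onto $\Sc$. Then, for every pair $e$ with $p'(e)>0$, decrease $p'(e)$ by
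\[
\begin{cases}
g_j,&\text{if $e$ conflicts with $s_j$},\\
2b(e)\,g_j,&\text{otherwise}.
\end{cases}
\]
\item Start with $\Sc'=\emptyset$. Pop the pairs of $\Sc$ one at a time, and add each to $\Sc'$ if the result is feasible. Return $\Sc'$.
\end{enumerate}
\medskip\hrule\medskip
\textbf{Algorithm IIb (wide pairs only).} Start with the empty allocation. While some new wide pair can be added feasibly, add one of largest metric.
\medskip\hrule
\end{table}

We can now state the main result. It contains Theorem~1 of \cite{PZZR}, in which the denominator is $1+T+\Delta+2J$ if there are no wide pairs and $1+T+\Delta+3J$ otherwise.

\begin{theorem}\label{thm:main}
Fix integers $T\ge1$ and $\Delta,J\ge0$. Problem (P1) is APX-hard: for some $\epsilon>0$, it is NP-hard to approximate within a factor $1-\epsilon$. On every instance, the value $\hat W$ returned by Algorithm~I and the optimal value $\Wopt$ satisfy
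\begin{equation}\label{eq:main}
\hat W\ \ge\ \frac{\Wopt}{1+T+\Delta+2J}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Hardness.} We use the following result \cite{BF,AK}: there is a $\delta>0$ such that, given a graph of maximum degree at most three, it is NP-hard to find an independent set of at least $1-\delta$ times the maximum size. Let such a graph have $n$ vertices, $m$ edges and independence number $a$. Greedy selection gives $a\ge n/4$, so $m\le3n/2\le6a$.

Take $3n$ RBs and give each vertex $v$ its own block $B_v$ of three consecutive RBs. Within $B_v$, designate a different RB $r_{v,f}$ for each edge $f$ incident to $v$. Create one user per vertex and one per edge, each in a group of its own, and set all knapsack weights to zero. Assign metric one to the pairs
\[
(\{v\},B_v)\quad\text{for each vertex $v$},\qquad
(\{f\},\{r_{v,f}\})\quad\text{for each edge $f$ and endpoint $v$ of $f$}.
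\]
All other pairs have metric zero and may be deleted from any allocation.

Given a maximum independent set, schedule its vertices on their blocks, and schedule each edge at an endpoint outside the set. This shows that $\Wopt\ge m+a$. Conversely, suppose that an allocation of value $W$ schedules a vertex set $X$, and hence $W-|X|$ edges. An edge with both endpoints in $X$ cannot be scheduled, so there are at most $m-W+|X|$ such edges. Deleting one endpoint of each from $X$ leaves an independent set of size at least $W-m$. If $W\ge(1-\epsilon)\Wopt$, then
\[
W-m\ \ge\ a-\epsilon(m+a)\ \ge\ (1-7\epsilon)a.
\]
Thus we may take $\epsilon=\delta/7$.

\medskip
\emph{Guarantee.} Sums over $j$ range over the rounds in which a pair is pushed. Let $R_j$ be obtained from $R(s_j)$ by deleting all RBs except $j$. It contains one RB, at most $T$ groups and at most $\Delta$ indices, so $|R_j|\le1+T+\Delta$. Proposition~\ref{prop:stack}, proved in the Appendix, states that
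\[
\sum_j g_j\le\Wn,\qquad\text{and}\qquad
p(e)\le\sum_j g_j\bigl(|R(e)\cap R_j|+2b(e)\bigr)\ \text{ for narrow $e$}.
\]
We claim that \emph{every} pair $e$ satisfies
\begin{equation}\label{eq:key}
p(e)\ \le\ \sum_j g_j\,|R(e)\cap R_j|\ +\ 2b(e)\,\hat W.
\end{equation}
For narrow $e$, this follows from the two inequalities above. For wide $e$, note that any single pair is a feasible allocation, so Algorithm~IIb begins with a wide pair of largest metric. Hence $p(e)\le\hat W\le2b(e)\hat W$.

Now sum \eqref{eq:key} over an optimal allocation $\Fc$. The sets $R(e)$, $e\in\Fc$, are disjoint, and $\sum_{e\in\Fc}b(e)\le\sum_{q=1}^J\sum_{e\in\Fc}\beta^q(e)\le J$. Therefore
\[
\Wopt\ \le\ \sum_j g_j|R_j|+2J\hat W\ \le\ (1+T+\Delta+2J)\,\hat W.\qedhere
\]
\end{proof}

The bound \eqref{eq:main} is also at least as strong as Corollary~1 of \cite{PZZR}, which reaches the denominator $2+T+\Delta+2J$ by searching exhaustively over the wide pairs. Moreover, the final summation does not need an integral allocation.

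\begin{corollary}
The bound \eqref{eq:main} remains true when $\Wopt$ is replaced by the optimal value of the LP relaxation of (P1).
\end{corollary}

\begin{proof}
A feasible LP solution is a vector $x\ge0$ with $\sum_{e:\,r\in R(e)}x(e)\le1$ for each resource $r$ and $\sum_e\beta^q(e)x(e)\le1$ for $1\le q\le J$. Thus $\sum_e x(e)|R(e)\cap R_j|\le|R_j|$ and $\sum_e x(e)b(e)\le J$. Multiply \eqref{eq:key} by $x(e)$ and sum over all pairs.
\end{proof}

\begin{remark}
The constant $\rho=1+T+\Delta+2J$ cannot be lowered for Algorithm~I. Take $N=\rho+1$, $|\Ic|=\Delta$ and singleton groups. Let $s=(\{1,\dots,T\},\{1\})$ have weight one in every column-sparse knapsack and weight $1/2$ in every generic knapsack. Define $\rho$ further pairs, each with a single user of its own, on the chunks $\{1,2\},\{3\},\{4\},\dots,\{\rho+1\}$:
\begin{itemize}
\item the first has the chunk $\{1,2\}$;
\item the next $T$ have the users $1,\dots,T$;
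\item the next $\Delta$ each have weight one in a different column-sparse knapsack;
\item the last $2J$ form $J$ couples, and both members of couple $q$ have $\beta^q=1/2$.
\end{itemize}
Unspecified users lie outside $\{1,\dots,T\}$, and unspecified weights are zero. Give $s$ and these $\rho$ pairs metric one, and all other pairs metric zero. Every pair is narrow. Round~1 pushes $s$ and reduces all positive gains to zero, so $\hat W=1$. The $\rho$ further pairs form a feasible allocation of value $\rho$.
\end{remark}

\section{Conclusions and Future Research}

We gave a short proof of the main theorem of \cite{PZZR}. Charging narrow and wide pairs to the same knapsack capacity removes the case distinction from the guarantee, and identifies $1/(1+T+\Delta+2J)$ as the exact worst-case ratio of Algorithm~I. A better guarantee for general metrics would therefore require a different algorithm. The best ratio achievable for (P1) in polynomial time is not determined here.

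\section{Appendix: Proposition 1 and its Proof}

\begin{proposition}\label{prop:stack}
Algorithm IIa satisfies
\begin{enumerate}
\item[(i)] $\sum_j g_j\le\Wn$;
\item[(ii)] $p(e)\le\sum_j g_j\bigl(|R(e)\cap R_j|+2b(e)\bigr)$ for every narrow pair $e$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $d_j(e)\ge0$ be the amount by which round $j$ decreases the gain of the narrow pair $e$. Call $e$ \emph{live} in round $j$ if its gain is positive when that round starts. Gains never increase, and $d_j(e)=0$ unless $e$ is live.

(i) A pushed pair $s_k$ is live in all rounds up to $k$. Round $k$ brings its gain to exactly zero, where it stays. Hence $p(s_k)=\sum_j d_j(s_k)$, and
\[
\Wn=\sum_j\sum_{e\in\Sc'}d_j(e).
\]
It suffices to show that the inner sum is at least $g_j$. If $s_j\in\Sc'$, this holds because $d_j(s_j)=g_j$. Otherwise, let $\Ac\subseteq\Sc'$ be the set of pairs already accepted when $s_j$ was rejected. They were pushed after round $j$, so they are live in round $j$. If some $e\in\Ac$ conflicts with $s_j$, then $d_j(e)=g_j$. If none does, then $s_j$ was rejected by a generic knapsack $q$, so $\sum_{e\in\Ac}\beta^q(e)>1-\beta^q(s_j)\ge1/2$. In that case
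\[
\sum_{e\in\Ac}d_j(e)=2g_j\sum_{e\in\Ac}b(e)>g_j.
\]

(ii) After round $k$, no pair with tail $k$ has positive gain. Indeed, if any such pairs are live in round $k$, they all share RB $k$ with $s_k$ and lose $g_k$, the largest of their gains. It follows that $p(e)\le\sum_j d_j(e)$, and that a pair live in round $j$ has tail at least $j$.

It remains to check that $d_j(e)\le g_j\bigl(|R(e)\cap R_j|+2b(e)\bigr)$. This is clear unless $e$ is live and conflicts with $s_j$. In that case $d_j(e)=g_j$, and we need $R(e)\cap R_j\ne\emptyset$. A shared group or a shared index lies in $R_j$ by definition. If instead $e$ and $s_j$ share an RB, then the chunk of $e$ contains an RB that is at most $j$ and has tail at least $j$. Being consecutive, it contains $j\in R_j$.
\end{proof}

\end{document}
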